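# A Simpler Method for Sequential Random Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Vitter showed that $n$ records can be drawn at random without replacement from a file of $N$ records, online and in file order, using constant space, $O(n)$ average time, and roughly $n$ uniform random variates and $n$ exponentiations. A short proof of this theorem is given, in the same model of exact real arithmetic at unit cost. It is based on Algorithm T, a three-step loop that never evaluates the distribution of the gaps in the sample and calls no generator other than the uniform one. For all $1\le n\le N$, Algorithm T produces an exactly uniform sample with at most two iterations per selected record, on the average. It uses an average of at most $nN/(N-n+1)$ variates, which is Vitter's bound, and at most $n(N+n-1)/(N-n+1)$ exponentiations. Both counts are close to $n$ when $n/N$ is small. When $n/N$ is large, a scan of the file does the job with $n$ variates, as in Vitter's method.

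## 1. INTRODUCTION

A sample from a large file is most convenient when it arrives in the order in which the file is stored. A *sequential* sampling algorithm delivers it that way: it chooses $n$ of the $N$ records, all $\binom Nn$ choices being equally likely, and reports them from first to last. The algorithm is *online* if it reports each record as it goes, with no preprocessing.

The classical method, Algorithm S [4, 6], makes one random decision for each record it passes. Vitter's Algorithm D [12, 13] reduces the average time to $O(n)$ by generating the gaps between selected records with a rejection method. The gap probabilities are long products. His proof therefore bounds them from above and below, estimates the cost of computing them when the bounds are inconclusive, and recycles random variates to halve the operation counts. Later methods, discussed in Section 5, either work in several stages or pass the difficulty to a binomial or hypergeometric generator.

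The approach taken here is to keep the decisions of Algorithm S and to make many of them at once. One real random variable decides the fate of the next record. If it is at least 1, the record is skipped, and subtracting 1 gives a variable with exactly the distribution needed for the following record. A whole run of skips thus costs one floor operation. The proof uses three elementary properties of this variable and a one-line expectation.

The model is that of [12]. Real numbers are exact and occupy one word each. Arithmetic, comparison, floor, the exponentiation $a^b$, and the generation of an independent uniform variate on $(0,1)$ take constant time. Skipping any number of records is one addition to an index.

Section 2 recalls Algorithm S. Section 3 presents Algorithm T and proves it correct. Section 4 bounds its cost and deduces Vitter's theorem. Section 5 discusses earlier work, and the Appendix contains a program. Table I summarizes the bounds.

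**TABLE I: Average Costs**

| Algorithm | Uniform variates | Exponentiations | Time |
|---|---|---|---|
| S | $\le N$ | $0$ | $O(N)$ |
| D, for small $n/N$ | $\le \dfrac{nN}{N-n+1}$ | $\approx n$ | $O(n)$ |
| T, for $1\le n\le N$ | $\le \min\left\{\dfrac{nN}{N-n+1},\,2n\right\}$ | $\le \dfrac{n(N+n-1)}{N-n+1}$ | $O(n)$ |

## 2. ALGORITHM S

As in [12], the variables $n$ and $N$ count down during execution: $n$ records are still wanted, out of the $N$ not yet passed. In the statements of the theorems they denote the initial values.

Algorithm S selects the next record with probability $n/N$ and stops when $n=0$. The following standard fact shows that it does not matter how this probability is produced.

**LEMMA 1.** *Suppose that a procedure passes through the records in order and selects each one with conditional probability $n/N$, given its earlier decisions. Then its output is a uniformly distributed sample of the required size.*

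**PROOF.** Fix a set of $n$ records. The probability of obtaining it is a product of $N$ fractions, one per record, with denominators $N,N-1,\dots,1$. The numerators are $n,n-1,\dots,1$ at the records in the set and $N-n,N-n-1,\dots,1$ at the others. The product is $1/\binom Nn$, and these probabilities sum to 1. ∎

## 3. ALGORITHM T (THINNING METHOD)

For $1\le n\le N$, we write

$$M=N-n+1,\qquad G(x)=G_{n,M}(x)=1-\left(1-\frac xM\right)^{n},\quad 0\le x\le M. \tag{3-1}$$

Both $M$ and $G$ always refer to the *current* values of $n$ and $N$. Skipping a record lowers $M$ by 1, and selecting a record leaves $M$ unchanged.

The function $G$ is continuous and increases strictly from 0 to 1. It is the distribution function of the smallest of $n$ independent uniform points in $[0,M]$. If $U$ is uniform on $(0,1)$, then $X=M(1-U^{1/n})$ has distribution $G$, because $X\le x$ is equivalent to $U\ge(1-x/M)^n$.

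**ALGORITHM T.** The input is a pair of integers $1\le n\le N$.

- **T1.** [Generate $X$.] Draw a new uniform variate $U$, and set $X:=M(1-U^{1/n})$.
- **T2.** [Jump.] Set $S:=\lfloor X\rfloor$. Skip $S$ records, and set $N:=N-S$ and $X:=X-S$. (This lowers $M$ by $S$.)
- **T3.** [Test.] If $X<M/N$, or failing that if $G(X)<n/N$, select the next record and set $n:=n-1$. Otherwise skip that record. In both cases set $N:=N-1$, and go back to Step T1 if $n>0$. ∎

The algorithm cannot run past the end of the file. Step T2 has $S\le M-1$, so it preserves $n\le N$. If $n=N$ in Step T3, then $X<1=M/N$ and the record is selected.

The real test in Step T3 is $G(X)<n/N$. The comparison $X<M/N$ is a shortcut that saves an exponentiation.

**LEMMA 2.** *The function $G$ has the following properties.*

*(a) If $M\ge2$ and $X$ has distribution $G_{n,M}$, then, given $X\ge1$, the variable $X-1$ has distribution $G_{n,M-1}$.*

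*(b) $G(y)-G(x)\le(y-x)\,n/M$ for $0\le x\le y\le M$.*

*(c) $G(1)\ge n/N$.*

**PROOF.** For (a), when $0\le x\le M-1$ we have

$$\operatorname{Prob}\{X-1>x\mid X\ge1\}=\frac{(M-1-x)^n/M^n}{(M-1)^n/M^n}=\left(1-\frac{x}{M-1}\right)^n.$$

Part (b) holds because $G'(x)=(n/M)(1-x/M)^{n-1}\le n/M$.

Part (c) is trivial if $M=1$. If $M\ge 2$, Bernoulli's inequality gives

$$\left(\frac{M}{M-1}\right)^n\ge1+\frac{n}{M-1}=\frac{N}{N-n}.$$

Taking reciprocals yields $1-G(1)\le1-n/N$. ∎

For the analysis, we picture Step T2 being carried out one record at a time:

> While $X\ge1$, skip one record and subtract 1 from both $N$ and $X$.

The output is unchanged. The algorithm now arrives at each record with some value of $X$, and the record meets one of three *fates*. It is jumped over if $X\ge1$. If $X<1$, it is *tested* in Step T3, and is then either selected or refused.

**THEOREM 1.** *On arrival at any record, and conditionally on the fates of all earlier records, $X$ has distribution $G$. The record is selected with conditional probability $n/N$. Hence Algorithm T produces a uniformly distributed sample.*

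**PROOF.** The first claim follows by induction on the record. If there is no previous record, or if it was tested, then $X$ has just been generated from a new variate. If the previous record was jumped over, the claim follows from Lemma 2(a).

By Lemma 2(b), $X<M/N$ implies $G(X)\le nX/M<n/N$, so the shortcut never changes a decision. By Lemma 2(c), $G(X)<n/N$ implies $X<1$, so no record satisfying this inequality is jumped over. The record is therefore selected if and only if

$$G(X)<n/N.$$

Since $X$ has the continuous distribution $G$, the variable $G(X)$ is uniform on $(0,1)$, and this event has probability $n/N$. Lemma 1 completes the proof. ∎

## 4. ANALYSIS OF ALGORITHM T

Each iteration of Steps T1–T3 tests one record, draws one variate, and takes constant time. It performs one exponentiation, and a second one only if the shortcut fails. By Theorem 1 and Lemma 2(b), conditionally on the earlier fates,

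$$\operatorname{Prob}\{\text{the record is tested}\}=G(1)\le\frac nM, \tag{4-1}$$

$$\operatorname{Prob}\{\text{it is tested and the shortcut fails}\}=G(1)-G\!\left(\frac MN\right)\le\frac nM-\frac nN. \tag{4-2}$$

### 4.1 Average Numbers of Variates and Exponentiations

**THEOREM 2.** *For $1\le n\le N$, the average number $V(n,N)$ of uniform variates and the average number $E(n,N)$ of exponentiations in Algorithm T satisfy*

$$V(n,N)\le\frac{nN}{N-n+1},\qquad E(n,N)\le\frac{n(N+n-1)}{N-n+1}. \tag{4-3}$$

**PROOF.** The ratio $n/M$ does not increase, on the average, from one record to the next. Indeed, if $M\ge2$, the record is selected with probability $n/N$ and skipped with probability $(M-1)/N$, so the conditional mean of the next ratio is

$$\frac nN\cdot\frac{n-1}{M}+\frac{M-1}{N}\cdot\frac{n}{M-1}=\frac nN\cdot\frac{n-1+M}{M}=\frac nM.$$

If $M=1$, the record is selected and the ratio falls. After the sample is complete, the ratio is 0.

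By (4-1), each of the $N$ records is therefore tested with probability at most the *initial* value of $n/M$. Summing over the records gives $V(n,N)\le nN/M$.

Now take expectations in (4-2) and sum over the records. The first terms contribute at most $nN/M$, as just shown. The second terms are the selection probabilities, so they sum to $n$. The average number of second exponentiations is thus at most $nN/M-n$, and $E(n,N)\le2nN/M-n$. This is the second bound in (4-3). ∎

### 4.2 Average Running Time

**THEOREM 3.** *For $1\le n\le N$, Algorithm T needs at most two iterations, on the average, to produce each successive record of the sample, including the first. It uses constant space, and its average running time is at most*

$$d\cdot\min\left\{2n,\ \frac{nN}{N-n+1}\right\},$$

*where the constant $d$ bounds the time of one iteration.*

**PROOF.** Given the earlier fates and the fact that a record is tested, Theorem 1 and (4-1) show that it is selected with probability

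$$\frac{n/N}{G(1)}\ \ge\ \frac{n/N}{\min\{1,n/M\}}=\frac{\max\{n,M\}}{N}>\frac12.$$

The last step holds because $n+M=N+1$. So each iteration selects a record with probability greater than $1/2$, whatever the outcomes of the previous iterations. The wait for the next selection exceeds $k$ iterations with probability at most $2^{-k}$, and hence has mean at most 2.

This gives at most $2n$ iterations in all, on the average. The other bound comes from Theorem 2. Only a fixed number of variables is stored. ∎

### 4.3 Large Samples

Algorithm T runs in linear average time for all $n$ and $N$. Algorithm D, however, has one further feature: when $n\ge\alpha N$ for a fixed constant $\alpha$, it switches to a scan of the file that uses only $n$ variates. We can do the same. The scan, which is Algorithm A of [12], can be written as follows.

> Draw a uniform variate $W$. While $W\ge n/N$, skip a record, set $W:=(NW-n)/(N-n)$, and set $N:=N-1$. Then select the next record, subtract 1 from $n$ and $N$, and start over if $n>0$.

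Given $W\ge n/N$, the new value of $W$ is again uniform on the unit interval. Each record is thus selected with conditional probability $n/N$, and Lemma 1 applies. The scan uses $n$ variates, no exponentiations, and $O(N)$ time, which is $O(n)$ when $n\ge\alpha N$.

Combining this with Theorems 1–3 gives the main result of [12]. It includes the variate bound and the linear time bound stated there as Theorems 2 and 3, and it makes the exponentiation count explicit.

**THEOREM 4 (Vitter).** *Fix $0<\alpha<1$, and let $1\le n\le N$. Use Algorithm T if $n<\alpha N$, and use the scan otherwise. In the model of Section 1, this produces a uniformly distributed sample, sequentially and online, in constant space and $O(n)$ average time. If $n<\alpha N$, the average numbers of uniform variates and exponentiations obey (4-3), so each is at most $n(1+O(n/N))$. If $n\ge\alpha N$, exactly $n$ variates and no exponentiations are used. The implied constants depend only on $\alpha$.*

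## 5. CONCLUSIONS AND FUTURE WORK

Algorithm T is Algorithm S with its uniform variate written as $G(X)$. Lemma 2(a) lets one value of $X$ serve for a whole run of records, Lemma 2(c) guarantees that no record in the run should have been selected, and Lemma 2(b) bounds the cost. A refused record is simply left behind, so the probability of an entire gap is never needed. This removes the falling powers, the nonconstant-time acceptance test, and the recycling of variates from the proof in [12].

The ingredients have earlier sources.

- Proposing events at too high a rate and discarding some of them is the *thinning* method of Lewis and Shedler [7]. Discrete versions are due to Shanthikumar [9]; see also Devroye [3, Chapter VI].
- Letting one continuous variate both locate an integer and decide its acceptance, with a quick preliminary comparison, is the idea of the *rejection-inversion* method of Hörmann and Derflinger [5].
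- The formula in Step T1 is the usual one for an extreme order statistic, used for sorted random numbers by Bentley and Saxe [2].
- Approximating a gap by such an order statistic is central to [12] and to methods surveyed in [3, Chapter XII]. In particular, Vitter's lower bound $h_1$ equals $(M/N)G'$ on its support.

What this paper adds is their combination in Algorithm T, which we have not found in the literature, and the resulting proof.

Several other linear-time methods are known. Ahrens and Dieter [1] draw a slightly oversized Bernoulli sample and then trim it, which is not online. Sanders et al. [8] split the file using hypergeometric variates. Ting [11] observes that each gap is a binomial variate with a beta-distributed parameter. The last two methods are brief, but their time bounds rest on generators that take constant average time for the hypergeometric or binomial distribution. Constructing such a generator is a task comparable to Algorithm D itself.

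The closest elementary alternative is the Hidden Shuffle method of Shekelyan and Cormode [10], which also avoids the gap distribution. It first generates a count that divides the sample into two parts. It then produces one part from sorted uniform variates while detecting duplicates, and produces the rest by a separate method. Its correctness is proved by relating these stages to a random shuffle. Algorithm T has one loop, no preliminary stage, and one invariant, stated in Theorem 1. On the other hand, Hidden Shuffle offers worst-case guarantees, whereas the $O(n)$ bound here, like Vitter's, is an average. Algorithm T also does not give the deterministic constant delay asked for in [8].

Our results concern exact arithmetic and operation counts. We make no claim about CPU timings or round-off error. Since Step T3 uses the fractional part of $X$, the precision required in floating point deserves separate study.

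## APPENDIX

In the program below, $X$ is real and the other variables are integers. The function *RANDOM* returns a uniform variate in $(0,1)$. The second operand of **or else** is evaluated only when the first is false.

```
while n > 0 do
    begin
    { Step T1 }
    X := (N − n + 1) × (1 − RANDOM( )^(1/n));
    { Step T2 }
    S := TRUNC(X);  X := X − S;
    Skip S records;
    N := N − S;  M := N − n + 1;
    { Step T3 }
    if (X < M/N) or else ((1 − X/M)^n > 1 − n/N) then
        begin Select the next record; n := n − 1 end
    else Skip the next record;
    N := N − 1
    end;
```

## REFERENCES

1. Ahrens, J.H. and Dieter, U. Sequential random sampling. *ACM Trans. Math. Softw. 11*, 2 (1985), 157–169.
2. Bentley, J.L. and Saxe, J.B. Generating sorted lists of random numbers. *ACM Trans. Math. Softw. 6*, 3 (1980), 359–364.
3. Devroye, L. *Non-Uniform Random Variate Generation*. Springer-Verlag, New York (1986).
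4. Fan, C.T., Muller, M.E., and Rezucha, I. Development of sampling plans by using sequential (item by item) selection techniques and digital computers. *J. Am. Stat. Assoc. 57* (1962), 387–402.
5. Hörmann, W. and Derflinger, G. Rejection-inversion to generate variates from monotone discrete distributions. *ACM Trans. Model. Comput. Simul. 6*, 3 (1996), 169–184.
6. Jones, T.G. A note on sampling a tape file. *Commun. ACM 5*, 6 (1962), 343.
7. Lewis, P.A.W. and Shedler, G.S. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart. 26*, 3 (1979), 403–413.
8. Sanders, P., Lamm, S., Hübschle-Schneider, L., Schrade, E., and Dachsbacher, C. Efficient parallel random sampling—vectorized, cache-efficient, and online. *ACM Trans. Math. Softw. 44*, 3 (2018). arXiv:1610.05141.
9. Shanthikumar, J.G. Discrete random variate generation using uniformization. *European J. Oper. Res. 21* (1985), 387–398.
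10. Shekelyan, M. and Cormode, G. Sequential random sampling revisited: Hidden shuffle method. In *Proceedings of AISTATS*, PMLR 130 (2021), 3628–3636.
11. Ting, D. Simple, optimal algorithms for random sampling without replacement. arXiv:2104.05091 (2021).
12. Vitter, J.S. Faster methods for random sampling. *Commun. ACM 27*, 7 (1984), 703–718.
13. Vitter, J.S. An efficient algorithm for sequential random sampling. *ACM Trans. Math. Softw. 13*, 1 (1987), 58–67.
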